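# Projection Can Make a Shifted Primal-Dual Interior-Point Method Exponentially Slower

Claude

*Autonomous unpublished manuscript*

## Abstract

The projected-search interior-point method of Gill and Zhang bends each Newton step along shifted bounds in order to save iterations. It is shown that the projection can have the opposite effect. For any control parameters with step halving and an Armijo constant below 3/4, we construct a strictly convex quadratic program with six variables and six inequality constraints, none active at the solution. Let $L\ge1$ be the scale of the data and $\mu$ the initial barrier parameter, with $L/\mu$ a large power of two. From a suitable starting point, and in exact arithmetic, the method remains at distance $\Omega(L)$ from the solution for $\Omega(L/\mu)$ iterations. Its iteration count can therefore be exponential in the length of the input, even in fixed dimension. If trial points that need projection are rejected instead, the same method started at the same point attains error $O(1+\mu)$ in $O(1+\ln L)$ iterations. The lower bound matches an upper bound for monotone runs with fixed parameters on convex quadratic programs.

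**Keywords:** Interior-point methods, projected-search methods, shifted barrier methods, quadratic programming, iteration complexity, cycling.

## 1 Introduction

The subject of this paper is the worst-case behavior of the method of Gill and Zhang [1] for the problem

$$\underset{x,\,s}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)-s=0,\quad s\ge0. \tag{NIPs}$$

The method computes a Newton direction for shifted optimality conditions and searches along its projection onto a perturbed orthant. The analysis in [1] is asymptotic. The experiments reported there show a clear gain from projection, which is largest for quadratic programs. This raises two questions. Can the convergence theory be strengthened to a polynomial iteration bound for convex quadratic programs? Can the projection at least be guaranteed to cost little?

Both answers are negative. Assume step halving and an Armijo constant $\eta_A<3/4$, which includes the values used in [1], and fix the other control parameters arbitrarily. We construct six-variable problems with a fixed positive-definite Hessian and a strictly feasible unconstrained minimizer of size $\Theta(L)$. The estimates of the slacks and multipliers are initialized at the starting point. If $L\ge1$ and $L/\mu$ is a large power of two, then the following hold.

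- The projected search stalls for $\Omega(L/\mu)$ iterations before any update of the estimates or of the penalty and barrier parameters (Theorem 5.1).
- Without projection, and with fixed parameters, the error falls to $O(\mu)$ at a linear rate independent of $L$ and $\mu$ (Theorem 5.2).
- The length of the stall attains the upper bound of Theorem 3.1 to within a constant factor (Corollary 5.1).

The cause is an attracting cycle of period three in a scaling limit of the iteration. Five slack-multiplier pairs remain at size $O(\mu)$, while the step lengths repeat the values $\mu/L$, $4\mu/L$ and $2\mu/L$.

Several earlier negative results are related. A projected Newton direction need not be a descent direction (see Bertsekas [2]). The undamped Newton-min, or primal-dual active-set, method can cycle (see Ben Gharbia and Gilbert [3], and Curtis, Han and Robinson [4]). Here, by contrast, every step gives a sufficient decrease in the merit function. Interior methods can jam at a boundary because their steps are truncated (see Mascarenhas [5], and Wächter and Biegler [6]). In our example it is the truncated method that succeeds. Allamigeon, Benchimol, Gaubert and Joswig [7] prove lower bounds that are exponential in the dimension, using coefficients of exponential length. Their bounds are compatible with polynomial complexity in the input length. We know of no earlier lower bound for the method of [1], or of an exponential separation between it and its unprojected counterpart.

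Section 2 reviews the method and Section 3 gives the upper bound. The cycle is constructed in Section 4 and embedded in a quadratic program in Section 5.

### 1.1 Notation and terminology

The vector of ones is $e$, and $\|\cdot\|$ is the two-norm. Products $a\cdot b$, quotients, maxima and inequalities of vectors are componentwise. A vector or matrix is *positive* if all its entries are positive. The symbol $C$ denotes a positive constant that may change from line to line.

## 2 Background

Throughout, $f$ is a convex quadratic with Hessian $H$, $c$ is affine with Jacobian $J$, and $H+J^TJ$ is positive definite. No Hessian modification is then needed. We write $\rho$ and $\mu$ for the parameters $\mu^P$ and $\mu^B$ of [1]. Given estimates $(s^E,y^E,w^E)$ and a point $v=(x,s,y,w)$, define

$$\bar s=s+\mu e,\qquad \bar w=w+\mu e,\qquad p=\mu(s^E+w^E+\mu e)>0.$$

The merit function of [1], which extends that of Gill, Kungurtsev and Robinson [8], is

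$$\begin{aligned}M(v;\nu)={}&f-(c-s)^Ty^E+\tfrac1{2\nu}\|c-s\|^2+\tfrac1{2\nu}\|c-s+\nu(y-y^E)\|^2\\&+w^T\bar s+2\mu e^Ts-\textstyle\sum_ip_i(2\ln\bar s_i+\ln\bar w_i).\end{aligned}$$

The search direction $\Delta v$ is the Newton direction for a zero of

$$F(v)=\big(\nabla f-J^Ty,\ \ y-w,\ \ c-s+\rho(y-y^E),\ \ \bar s\cdot\bar w-p\big).$$

Put $\beta=\Delta s/\bar s$ and $\gamma=\Delta w/\bar w$. The last block of the Newton equations is

$$\beta+\gamma=p/(\bar s\cdot\bar w)-e. \tag{1}$$

By [1, (9)–(13)], the predicted decrease $\delta^2=-\nabla M(v;\rho)^T\Delta v$ is

$$\delta^2=\Delta x^TH\Delta x+\tfrac1\rho\|J\Delta x-\Delta s\|^2+\tfrac1\rho\|J\Delta x-\Delta s+\rho\Delta y\|^2+\Sigma, \tag{2}$$

where $\Sigma=\sum_i\bar s_i\bar w_i\big(\beta_i^2+(\beta_i+\gamma_i)^2\big)$.

At iteration $k$, the trial point $v(\alpha)$ is the projection of $v_k+\alpha\Delta v_k$ onto

$$\Omega_k=\{v:\ \bar s\ge\min((1-\sigma)\bar s_k,\mu e),\ \ \bar w\ge\min((1-\sigma)\bar w_k,\mu e)\},$$

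where $0<\sigma<1$. The *projected search* takes the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ that passes one of two tests. The residual test [1, (16a)–(16c)] requires, among other things, that $\|F(v(\alpha))\|\le F_{\max}$. The quasi-Armijo test requires

$$M(v(\alpha);\nu)\le M(v_k;\nu)-\eta_A\alpha\delta_k^2 \tag{3}$$

for $\nu=\rho$ or $\nu=\mu^L$, where $\mu^L\in[\rho,\mu_0^L]$. The step is followed by the slack reset

$$s\leftarrow\max\big(s,\ c(x)-\nu(y^E+\tfrac12(w-y)+\mu e)\big), \tag{4}$$

which does not increase $M(\cdot\,;\nu)$ [1, proof of Lemma 4.1].

Algorithm 1 of [1] repeats this iteration with fixed parameters. Algorithm 2 of [1] also adjusts $\mu^L$, and it changes $\rho$, $\mu$ or the estimates only at so-called O- and M-iterations. We need only the following necessary conditions for the first such iteration.

- An O-iteration requires $\|c-s\|$, $\|\nabla f-J^Ty\|$ and every $\min(|s_iw_i|,\bar s_i\bar w_i)$ to be at most $\chi_0^{\max}$.
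- An M-iteration requires $\|\nabla_xM\|_\infty\le\tau_0$, $\|\nabla_sM\|_\infty\le\tau_0$ and $\|c-s+\rho(y-y^E)\|_\infty\le\rho\tau_0$.

For comparison, define the *truncated search* by a single change: a step $\alpha$ is rejected whenever $v_k+\alpha\Delta v_k\notin\Omega_k$.

## 3 An Upper Bound

The following argument is of the fixed-decrease type used for damped Newton methods (see Nesterov and Nemirovskii [9]). Hamad and Hinder [10] give a recent analysis of this type for a primal barrier method with backtracking.

**Lemma 3.1.** *Let $\bar t=\min(\sigma,(1-\eta_A)/13)$ and $\kappa_k=\max(1,\|\beta_k\|_\infty,\|\gamma_k\|_\infty)$. Both searches give $\alpha_k\ge\bar t/(2\kappa_k)$.*

*Proof.* Let $\alpha\le\bar t/\kappa$, so that $v+\alpha\Delta v\in\Omega_k$. By (1) and (2),

$$p_i\le3\kappa\bar s_i\bar w_i\qquad\text{and}\qquad\textstyle\sum_i\bar s_i\bar w_i(2\beta_i^2+\gamma_i^2)\le4\delta^2. \tag{5}$$

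The quadratic part of $M(\cdot\,;\rho)$ has second derivative at most $\delta^2$ along $\Delta v$. Also, $t-\ln(1+t)\le t^2$ for $|t|\le\frac12$. Hence

$$M(v+\alpha\Delta v;\rho)-M(v;\rho)+\alpha\delta^2\le\tfrac12\alpha^2\delta^2+\alpha^2\textstyle\sum_ip_i(2\beta_i^2+\gamma_i^2)\le13\kappa\alpha^2\delta^2.$$

Thus (3) holds for every such $\alpha$. ∎

**Theorem 3.1.** *Consider consecutive iterations of either search with $\rho$, $\mu$ and the estimates fixed. Suppose that $M(v_{k+1};\nu)\le M(v_k;\nu)-\eta_A\alpha_k\delta_k^2$ throughout, for one value of $\nu$. Let $D$ be the initial value of $M(\cdot\,;\nu)-\inf M(\cdot\,;\nu)$, and let $p_{\min}=\min_ip_i$. Then at most $24D/(\eta_A\bar t\,p_{\min})$ of these iterations have $\delta_k^2\ge p_{\min}/12$.*

*Proof.* If $\kappa_k>1$, apply (5) at a component attaining $\kappa_k$ to obtain $\delta_k^2\ge\kappa_kp_{\min}/12$. If $\kappa_k=1$, this inequality holds by assumption. Each counted iteration therefore reduces $M$ by at least $\eta_A\bar t\,p_{\min}/24$. ∎

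## 4 An Attracting Cycle for a Model Iteration

Let $(a_1,a_2,a_3)=(1,4,2)$, extended with period three. Let $G$ be a symmetric positive-definite matrix of order five, and let $g,P\in\mathbb R^5$. A *state* is a pair $(S,W)\in\mathbb R^5\times\mathbb R^5$ with $S\ge0$ and $W>0$. The equations

$$d=Gq+g,\qquad W\cdot d+S\cdot q=P \tag{6}$$

have a unique solution, continuous in the state, because $G+\operatorname{diag}(S/W)$ is positive definite. Define

$$T_k(S,W)=\big(\max(S+a_kd,0),\ \max(W+a_kq,e)\big),\qquad \xi(a)=\max(-d-S/a,0).$$

The map $T_k$ models one iteration. The vector $\xi(a)$ is the amount of slack projection per unit step.

The construction has three parameters. First $\vartheta>0$ is chosen small, then $N$ large, and finally $K$ large. Limits are taken with $N\to\infty$ before $\vartheta\to0$.

### 4.1 The cycle

Coordinates $1,\dots,5$ are assigned the first steps $k=1,2,3,3,2$, respectively. For a coordinate with first step $k$, write $(a,a',a'')=(a_k,a_{k+1},a_{k+2})$. Set

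$$r_2=16,\qquad r_i=2+\vartheta\ \ (i\ne2),\qquad t_4=2+2\vartheta,\qquad t_5=26,$$

$$A_2=\vartheta,\qquad A_3=16,\qquad A_4=16/N,\qquad A_5=4/N.$$

The number $A_1$ will be close to 68. Omitting the coordinate index, define

$$h=\frac{ra'}{a}>1,\qquad u=\frac{A}{(h-1)N+2},\qquad P=\frac{rNu}{a}\qquad\text{for }i\le3,$$

$$\omega=\frac{t+r}{r-2}>2,\qquad P=\frac{\omega A}{a'}\qquad\text{for }i=4,5.$$

Note that $a=2a'$ for $i=4,5$. Table 1 specifies three states, together with vectors $d^k$ and $\tilde q^k$ for $k=1,2,3$. Here $\tilde q$ stands for $q/K$, and a starred entry is the value of $\tilde W=W/K$.

**Table 1.** The cycle, listed from the first step of each coordinate.

| Coordinates | Step | $(S,W)$ before the step | Step $\times\ d$ | Step $\times\ \tilde q$ |
|---|---|---|---|---|
| $1,2,3$ | $a$ | $(0,\ rN)$ | $u$ | $-a$ |
| | $a'$ | $(u,\ 1)$ | $A-u$ | $0$ |
| | $a''$ | $(A,\ N)$ | $-(r-1)A+a''P/N$ | $0$ |
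| $4,5$ | $a$ | $(rA,\ 1)$ | $-tA$ | $0$ |
| | $a'$ | $(0,\ \omega)$ | $A$ | $N$ |
| | $a''$ | $(A,\ N^*)$ | $(r-1)A$ | $-(r-1)N$ |

Let $E=\operatorname{diag}(0,0,0,1,1)$, and define

$$U=[\,d^1-d^3,\ d^2-d^3\,],\qquad V=[\,\tilde q^1-\tilde q^3,\ \tilde q^2-\tilde q^3\,]-EU,\qquad\Gamma=V^TU.$$

**Lemma 4.1.** *There is a choice of $A_1$, tending to 68, for which $\Gamma$ is symmetric positive definite.*

*Proof.* Multiply the last two rows of $U$ by $N$ and divide those of $V$ by $N$. This leaves $\Gamma$ unchanged. For $A_1=68$ the resulting matrices have limits

$$U\to\begin{pmatrix}34&51\\0&0\\16&-4\\32&20\\2&-28\end{pmatrix},\qquad V\to\begin{pmatrix}-1&0\\0&-1\\1&1\\1&-1/4\\-3/2&-1/2\end{pmatrix},\qquad\Gamma\to\begin{pmatrix}11&7\\7&5\end{pmatrix}.$$

The last matrix is positive definite. The difference $\Gamma_{12}-\Gamma_{21}$ is affine in $A_1$, with slope tending to $-3/4$. Take $A_1$ to be its zero. ∎

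Following the multiple-secant construction of quasi-Newton methods (see Schnabel [11]), put

$$H_0=V\Gamma^{-1}V^T+E.$$

Then $H_0U=V+EU$, so $\ell=\tilde q^k-H_0d^k$ is independent of $k$. The first three rows of $V$ are exactly $(-1,0)$, $(0,-1)$ and $(1,1)$. Hence $H_0$ is positive semidefinite with null space spanned by $n_0=(1,1,1,0,0)$, and $n_0^T\ell=-1$.

Let $n$ be the unit vector along $(1,1,1,1/K,1/K)$. Define

$$H_K=(I-nn^T)H_0(I-nn^T)+K^{-3}nn^T,\qquad G=H_K^{-1}/K,\qquad g=-H_K^{-1}\ell.$$

As $K\to\infty$, we have $H_K\to H_0$ and $H_K^{-1}=K^3nn^T+O(1)$. For large $K$, therefore, $G$ is positive definite and both $G$ and $g$ are positive. The first equation of (6) becomes $\tilde q=H_Kd+\ell$.

### 4.2 Stability

Let $\mathcal A_1=\{1,4\}$, $\mathcal A_2=\{2\}$ and $\mathcal A_3=\{3,5\}$, extended periodically. These are the coordinates with $S_i=0$ before step $k$. Let $\mathcal F_k$ be the set of states with $S_i=0$ exactly when $i\in\mathcal A_k$. On $\mathcal F_k$, a starred variable is represented by $\tilde W_i$.

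As $K\to\infty$, the suitably scaled equations (6) on $\mathcal F_k$ converge to $\tilde q=H_0d+\ell$ together with

$$W_id_i=P_i\ \ (i\in\mathcal A_k),\qquad \tilde W_id_i+S_i\tilde q_i=0\ \ (i\text{ starred}),\qquad\tilde q_i=0\ \ (\text{otherwise}). \tag{7}$$

Two of the first three coordinates have $\tilde q_i=0=\tilde q_i^k$, and the corresponding rows of $V$ are independent. It follows that

$$V^T(d-d^k)=0,\qquad\tilde q-\tilde q^k=E(d-d^k). \tag{8}$$

Equations (7) and (8) determine $d_4$ and $d_5$ from their own coordinates of the state. They then determine $d_1,d_2,d_3$. The limiting linear system is thus nonsingular.

In the third case of (7), the new value of $W_i$ before projection is $W_i+a_k(P_i-W_id_i)/S_i$. In the first two cases, the new value divided by $K$ tends to $a_k\tilde q_i$ and $\tilde W_i+a_k\tilde q_i$, respectively. A negative limit means that $W_i$ is projected to 1.

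Substitution now shows that Table 1 is an orbit of the limiting iteration. The projections are strict because $r>2$, $t>r$ and $N$ is large, and all other new values lie strictly above their bounds. Near this orbit, $T_k$ therefore maps $\mathcal F_k$ into $\mathcal F_{k+1}$ for large $K$, and converges uniformly to a smooth map $T_k^\infty$.

**Lemma 4.2.** *At the cycle, the Jacobian of the three-step return map of $T^\infty$ has spectral radius less than one.*

*Proof.* Coordinates 4 and 5 evolve independently of all others, so the Jacobian is block triangular. Starting one of them at $(0,W)$ gives, in successive steps,

$$S'=\frac{\omega A}{W},\qquad S''=S'\Big(1+\frac{(r-1)(N+A)}{N-A+2S'}\Big),\qquad W_+=1+\frac{(2\omega+t)A}{S''}.$$

The derivative of $W_+$ at $W=\omega$ is

$$\Big(1-\frac1\omega\Big)\Big(1-\frac{2(r-1)A}{r(N+A)}\Big)\in(0,1).$$

Now keep coordinates 4 and 5 on the cycle. By (8), the first three components of $a_k(d-d^k)$ have a common value $\upsilon_k$. Consider the coordinate $i\le3$ with $i\equiv k\pmod 3$, and put $X=-(r-1)A+a''P/N$. Its state after step $k$ is $(u+\upsilon_k,1)$. After step $k+1$ its state is

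$$S'=A+\upsilon_k+\upsilon_{k+1},\qquad W'=1+\frac{a'P-(A-u)-\upsilon_{k+1}}{u+\upsilon_k}.$$

The next two steps give

$$W''=W'+\frac{a''P-W'(X+\upsilon_{k+2})}{S'},\qquad u+\upsilon_{k+3}=\frac{aP}{W''}.$$

Differentiate at $\upsilon=0$, using $1-X/A=r(1-a''u/(aA))$ and $1/N=(h-1)u/A+O(N^{-2})$. Apart from errors $O(N^{-2})$ in the coefficients, the linearized recurrence is

$$\upsilon_{k+3}=\upsilon_k+\frac uA\Big[\Big(2-\frac1r-\frac{a''}a-h\Big)\upsilon_k+\Big(h-\frac1r\Big)\upsilon_{k+1}+\frac1r\upsilon_{k+2}\Big].$$

Since $u/A$ is of exact order $1/N$, all three coefficients of the recurrence are positive. At $\vartheta=0$, the coefficients inside the bracket for $k=1,2,3$ are

$$\big(-\tfrac{17}2,\tfrac{15}2,\tfrac12\big),\qquad\big(-\tfrac{101}{16},\tfrac{127}{16},\tfrac1{16}\big),\qquad\big(-\tfrac32,\tfrac12,\tfrac12\big).$$

On the periodic sequence $(4,4,3,4,4,3,\dots)$, the bracket takes the values $-5/2$, $-19/16$ and $-1/2$. These are all negative, so for small $\vartheta$ and large $N$ the recurrence contracts the maximum norm with these weights. Thus $\upsilon_k$ decays geometrically. After three steps, the perturbation of the state is determined by the three preceding values of $\upsilon$, so it also decays. ∎

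### 4.3 A trapping region

Section 5 requires an entry state at which every $W_i$ exceeds 2. It also requires inequalities that will make the line search select the steps $a_k$. Define

$$\Theta_k=\textstyle\sum_{i\in\mathcal A_k}\big(W_id_i^2+P_i^2/W_i\big).$$

**Lemma 4.3.** *There is an orbit of $T^\infty$ that starts at step 1 with all unstarred $W_i>2$ and coincides with the cycle from step 3 onward. There is also a vector $z>0$ with $\|P\|>2\|z\|$ such that, along this orbit,*

$$z^T\xi(a_k)+\rho\Theta_k<(1-\eta_A)\|z\|^2<z^T\xi(2a_k). \tag{9}$$

*Proof.* Before step 1, only coordinate 3 has $W_i\le2$. Replace its state $(u,1)$ by $(S,3)$ with $0<S\le u$. By (7), this does not change $d$ at steps 1 and 2. After step 1 this coordinate has

$$S'=S+A-u,\qquad W'=3+\frac{P-3(A-u)}{S}.$$

Here $P\to(2+\vartheta)A/\vartheta>3A$ as $N\to\infty$, so $W'>3$. After step 2 its state is $(0,W'')$, where

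$$W''=W'(1-X/S')+4P/S',$$

with $X<0$ as in the preceding proof. As $S\to0$, $W''\to\infty$. At $S=u$ we have $W'=N+2-2(A-u)/u<N$, and so $W''<rN$. Some intermediate $S$ gives $W''=rN$. The resulting orbit has the same strict pattern of projections as the cycle, so the convergence $T_k\to T_k^\infty$ also holds near it.

Put $\hat z_i=a''/((r_i-\frac74)A_i)$ for $i\le3$, and $\hat z_4=\hat z_5=1$. At each step exactly one $i\le3$ has $d_i<0$, while $d_4,d_5=O(1/N)$. Hence, as $N\to\infty$,

$$\hat z^T\xi(a_k)\to\frac{r_i-2}{r_i-7/4}<1,\qquad\hat z^T\xi(2a_k)\to\frac{r_i-3/2}{r_i-7/4}>1.$$

Moreover, $\Theta_k=2\sum_{\mathcal A_k}P_i^2/W_i=O(1/N)$. Therefore $z=\hat z/((1-\eta_A)\|\hat z\|^2)$ satisfies (9). Finally, $\|z\|=O(\vartheta)$ because $A_2=\vartheta$, whereas $P_3>48$. ∎

**Theorem 4.1.** *Let $\sigma,\eta_A\in(0,1)$ and $\rho>0$. There exist positive rational $G,g,P,z$, with $G$ symmetric positive definite and $\|P\|>2\|z\|$, and compact sets of states $Z_k$, with $Z_{k+3}=Z_k$ for $k\ge3$, such that the following hold.*

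**(i)** *$T_k(Z_k)$ lies in the interior of $Z_{k+1}$ relative to the set of states.*

**(ii)** *$Z_1$ has an interior point $(S^1,W^1)$ with $S^1>0$ and $W^1>2e$.*

**(iii)** *On $Z_k$, $S_i>0$ for $i\notin\mathcal A_k$ and $S_i+a_kd_i>0$ for $i\in\mathcal A_k$. For every $i$, either $W_i+a_kq_i>1$ or $(1-\sigma)W_i>1$.*

**(iv)** *The inequalities (9) hold on $Z_k$.*

*Proof.* By Lemma 4.2, the return map sends arbitrarily small closed balls $Y_3\subset\mathcal F_3$, in a suitable norm, into their interiors. Take sufficiently small compact neighborhoods $Y_4$ of $T_3^\infty(Y_3)$ and $Y_5$ of $T_4^\infty(Y_4)$, and extend periodically. Then choose compact neighborhoods $Y_2$ and $Y_1$ by working backward along the orbit of Lemma 4.3. In this way $T_k^\infty(Y_k)$ lies in the interior of $Y_{k+1}$ in $\mathcal F_{k+1}$, and the strict inequalities that hold on the orbit hold on $Y_k$.

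By uniform convergence, the same is true of $T_k$ for a fixed large $K$. Property (iii) holds because a variable $W_i$ is projected only from a value near $rN$ or $KN$.

Obtain $Z_k$ from $Y_k$ by letting the variables $S_i$, $i\in\mathcal A_k$, range over a short interval $[0,\eta']$. Continuity gives (i)–(iv). These properties survive small perturbations of the data, which may therefore be taken to be rational. ∎

## 5 The Quadratic Program

### 5.1 The example

Fix the control parameters other than $\mu$, with $\eta_A<3/4$, and apply Theorem 4.1. Put $b=g+P$. Choose rational numbers $\varphi>b^TG^{-1}b$ and $\zeta\in(0,\frac12]$ with $\zeta b<P$. Define

$$\mathcal G=\begin{pmatrix}G&b\\b^T&\varphi\end{pmatrix},\qquad\bar g=\big(g,\ \varphi(3+2\zeta)\big).$$

Then $\mathcal G$ is positive and positive definite. Append a sixth component 0 to $\xi$. Append a rational component $z_6>0$ to $z$, small enough that (iv) and $\|P\|>2\|z\|$ remain true.

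Let $L\ge1$ and $\epsilon=\mu/L=2^{-j}$. For a large integer $\lambda$, consider (NIPs) with

$$f(x)=\frac1{2\lambda}(x-x^*)^T\mathcal G^{-1}(x-x^*),\qquad c(x)=x,\qquad x^*=\lambda L\bar g>0. \tag{QP}$$

With $W^0=(2W^1-e)/3>e$, the starting point is

$$s_0=\lambda L(\pi,\ 2\varphi\zeta),\qquad x_0=s_0-2\lambda Lz,\qquad y_0=w_0=\big(\mu(W^0-e),\ \zeta L\big). \tag{10}$$

The vector $\pi\approx P$ is specified in Lemma 5.2. The estimates are $(s^E,y^E,w^E)=(s_0,y_0,w_0)$.

A Newton point $\hat v=v+\Delta v$ satisfies

$$\hat y=\hat w,\qquad\hat x=x^*+\lambda\mathcal G\hat w,\qquad\hat s=\hat x+\rho(\hat w-y^E). \tag{11}$$

In terms of $d=\Delta s/(\lambda L)$ and $q=\Delta w/L$, the Newton equations are

$$\frac{s}{\lambda L}+d=\bar g+\mathcal G\Big(\frac wL+q\Big)+\frac\rho\lambda\Big(\frac{w-y^E}L+q\Big),\qquad\frac{\bar w}L\cdot d+\frac{\bar s}{\lambda L}\cdot q=\frac{p-\bar s\cdot\bar w}{\lambda L^2}. \tag{12}$$

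Let $S$ and $W$ denote the first five components of $\bar s/(\lambda\mu)$ and $\bar w/\mu$. Put $R=(s-x)/(\lambda L)$, and let $R(\alpha)$ be its value at $v(\alpha)$.

### 5.2 Analysis of the projected search

Until $\lambda$ is fixed, constants in $O(\cdot)$ are independent of $\lambda$, $\epsilon$, $L$ and $k$. The symbol $o(1)$ denotes uniform convergence to zero as $(1/\lambda,\epsilon)\to0$.

**Lemma 5.1.** *Suppose that $s\ge0$ and $\bar w\ge\frac12\mu e$, that $x,s,\Delta s=O(\lambda L)$, and that $y,w,\Delta w=O(L)$. Put $\Xi(\alpha)=\max(-d-\bar s/(\alpha\lambda L),0)$. For $\epsilon\le\alpha\le1$ and $\rho\le\nu\le\mu_0^L$,*

$$R(\alpha)=(1-\alpha)R+\alpha\,\Xi(\alpha)+O(\alpha/\lambda), \tag{13}$$

$$M(v(\alpha);\nu)-M(v;\nu)=\lambda^2L^2\Big[\frac{\|R(\alpha)\|^2-\|R\|^2}{\nu}+\alpha\,o(1)\Big], \tag{14}$$

$$\delta^2=\lambda^2L^2\big[2\|R\|^2/\rho+o(1)\big]+\Sigma. \tag{15}$$

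*Proof.* By (11), $\hat s-\hat x=O(L)$, $\Delta x=O(\lambda L)$ and $\Delta y=O(L)$. The lower bounds on $\bar s$ in $\Omega_k$ lie in $(0,\mu]$, and $\mu/(\lambda L)\le\alpha/\lambda$. This gives (13). Equation (15) follows from (2).

The part of $M$ that is quadratic in $x-s$ is $\|x-s\|^2/\nu$. Every other polynomial term changes by $O(\alpha\lambda L^2)$, because $\|H\|=O(1/\lambda)$ and projection is nonexpansive. The arguments of the logarithms remain at least $\frac12(1-\sigma)\mu$, and $p=O(\epsilon\lambda L^2)$. The logarithmic terms therefore change by at most

$$C\epsilon\lambda L^2\ln(1+C\lambda\alpha/\epsilon)\le C\alpha\lambda L^2\ln(1+C\lambda),$$

where the inequality uses $\alpha\ge\epsilon$. This proves (14). ∎

Two consequences are used below. First, if $\|R(\alpha)\|$ is bounded away from zero, then $\|x-s\|$ and $\|x-s+\rho(y-y^E)\|$ are at least $\lambda/C$ at the trial point. For large $\lambda$, this excludes the residual test, an O-iteration and an M-iteration. Second, if $R(\alpha)\ge z/4$, then the reset (4) has no effect, because it compares $s$ with $x+O(L)$.

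**Lemma 5.2.** *There is a vector $\pi=P+o(1)$, whose entries are multiples of $\epsilon^2$, for which the first step is $\alpha_0=\frac12$. This iteration is neither an O- nor an M-iteration. At $v_1$ we have $s\ge0$, $(S,W)=(S^1,W^1)+o(1)$, and*

$$R=z+o(1),\qquad \frac yL=\Big(0,\frac{\zeta-1}2\Big)+o(1),\qquad\frac{s_6}{\lambda L}=\varphi(1+2\zeta)+o(1),\qquad\frac{\bar w_6}\mu=1. \tag{16}$$

*Proof.* At $v_0$, the coefficients of (12) are smooth in $(\pi,1/\lambda,\epsilon)$. For $1/\lambda=\epsilon=0$ the system is nonsingular, with solution

$$q=(0,\ -1-\zeta),\qquad d=(-P-\pi,\ 2\varphi).$$

The implicit function theorem gives $\pi=P+o(1)$ such that $\pi_i+\frac12d_i=\epsilon S_i^1$ for $i\le5$. Rounding $\pi$ changes these equations by $O(\epsilon^2)$. A half step then gives $S=S^1+o(1)$.

For $i\le5$ we have $p_i/\bar s_i=\mu(1+o(1))$ and $\beta_i=-2+o(1)$. By (1), $\Delta w_i=\mu(1+W_i^0+o(1))$. A half step therefore gives $W=W^1+o(1)$. It also projects $w_6$ to zero, and (16) follows.

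It remains to check the line search. Initially $R=2z$ and $\Sigma=O(\lambda L^2)$. Since $R(1)=(P,0)+o(1)$ and $\|P\|>2\|z\|$, the unit step increases $M$ for every $\nu$. To leading order, the half step reduces $M(\cdot\,;\rho)$ by $3\lambda^2L^2\|z\|^2/\rho$, while (3) asks for $4\eta_A\lambda^2L^2\|z\|^2/\rho$. It is accepted because $\eta_A<3/4$. The remarks after Lemma 5.1 dispose of the other tests and of the reset. ∎

**Theorem 5.1.** *Assume step halving and $\eta_A<3/4$. For every sufficiently large $\lambda$ there are constants $C$ and $j_0$ with the following property. Let $L\ge1$ and $L/\mu=2^j$ with $j\ge j_0$. Apply Algorithm 1 or Algorithm 2 of [1] to (QP) from (10). Then, for $1\le k\le L/(C\mu)$, no O- or M-iteration occurs, and*

$$\alpha_k=a_k\mu/L,\qquad[x_k]_i\le-L/C\quad(i=1,\dots,5),\qquad\|w_k-y_k\|_\infty\ge L/10.$$

*Each of these steps satisfies (3) with $\nu=\rho$.*

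*Proof.* Choose $0<\eta_0\le\min(\frac18,\frac\varphi2)$ so small that $\|R-z\|\le\eta_0$ has two consequences: $R\ge z/2$, and (9) holds on every $Z_k$, with a uniform margin, when $z$ is replaced by $R$.

The induction hypothesis is that $s\ge0$, that $(S,W)\in Z_k$, and that the four quantities in (16) are within $\eta_0$ of their stated limits. Lemma 5.2 establishes this for $k=1$.

*The direction.* After division by $\epsilon$, the first five complementarity equations in (12) are

$$W\cdot d+S\cdot q=P+o(1).$$

The sixth tends to the equation $q_6=0$. The limiting system consists of (6), $q_6=0$ and an equation defining $d_6$. It is uniformly nonsingular by compactness. Hence the first five components of $(d,q)$ equal the model direction up to $o(1)$, while $d_6=O(1)$ and $q_6=O(\epsilon)$.

Lemma 5.1 now applies. Since $\lambda S_i\ge1$, Theorem 4.1(iii) gives

$$0\le\frac{\Sigma}{\lambda^2L^2}=\sum_{i\le5}\frac{W_id_i^2+P_i^2/W_i}{\lambda S_i}+o(1)\le\Theta_k+o(1). \tag{17}$$

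*Longer steps are rejected.* Let $\alpha\ge2a_k\epsilon$ be a trial step. As $\Xi$ is nondecreasing and $R>0$,

$$R^T\Xi(\alpha)\ge R^T\xi(2a_k)+o(1). \tag{18}$$

By (13) and convexity of the squared norm,

$$\|R(\alpha)\|^2-\|R\|^2\ge2\alpha\big(R^T\Xi(\alpha)-\|R\|^2+o(1)\big).$$

If (3) held for some $\nu\in[\rho,\mu_0^L]$, then (14) and (15) would give

$$R^T\Xi(\alpha)\le(1-\eta_A\nu/\rho)\|R\|^2+o(1)\le(1-\eta_A)\|R\|^2+o(1).$$

This contradicts (18) and (9). The residual test also fails, because $\|R(\alpha)\|$ is bounded away from zero. For $\alpha\le\frac12$ this follows from (13), and for $\alpha=1$ it follows from (13) and (18).

*The step $\alpha=a_k\epsilon$ is accepted.* This step is a power of $\frac12$, and $\Xi(\alpha)=\xi(a_k)+o(1)$. By (13)–(15) and (17),

$$\frac{M(v(\alpha);\rho)-M(v_k;\rho)+\eta_A\alpha\delta_k^2}{\alpha\lambda^2L^2}\le\frac2\rho\big(R^T\xi(a_k)-(1-\eta_A)\|R\|^2\big)+\eta_A\Theta_k+o(1).$$

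The right-hand side is negative by (9). The new value of $R$ is at least $z/4$. Thus the reset has no effect, and no O- or M-iteration occurs.

*The hypothesis is preserved.* In scaled variables, the bounds defining $\Omega_k$ are $\min((1-\sigma)S,e/\lambda)$ and $\min((1-\sigma)W,e)$. By Theorem 4.1(iii), the new state is

$$\big(\max(S+a_kd,\ e/\lambda),\ \max(W+a_kq,\ e)\big)=T_k(S,W)+o(1).$$

It lies in $Z_{k+1}$ by Theorem 4.1(i), and $s$ remains nonnegative. Each quantity in (16) changes by $O(\epsilon)$ per iteration. The induction therefore continues for at least $\eta_0/(C\epsilon)$ iterations.

Finally, for $i\le5$ we have $[x_k]_i=\lambda L(O(\epsilon)-R_i)$. Also, $[y_k]_6\le-L/8$ and $[w_k]_6\ge-\mu/2$. Fixing $\lambda$ and taking $\epsilon$ small completes the proof. ∎

The bound on $w_k-y_k$ shows that the stopping test of [1, Section 6.1], with the tolerances used there, is not met during the stall.

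### 5.3 Analysis of the truncated search

From now on $\lambda$ is fixed and large, and $j\ge j_0$. Constants may depend on $\lambda$, but not on $L$ or $\mu$.

**Theorem 5.2.** *Consider the setting of Theorem 5.1 with the truncated search. The iterates of Algorithm 1 satisfy*

$$\|x_k-x^*\|\le C\big(L\exp(-k/C)+\mu\big). \tag{19}$$

*Algorithm 2 reaches a point with $\|x_k-x^*\|\le C(1+\mu)$ within $C(1+\ln L)$ iterations.*

*Proof.* First we show that the reset never acts. Until it does, each iterate is a convex combination of $v_0$ and Newton points. By (10) and (11), such a point satisfies $y=w$ and $s-x\ge\rho(w-y^E)$. Hence

$$s-x+\nu(y^E+\mu e)\ge\rho\bar w+(\nu-\rho)(y^E+\mu e)>0,$$

and (4) has no effect.

Let $B=\lambda\mathcal G+\rho I$. The affine function $\bar s-B\bar w$ equals $\lambda L((P-\zeta b,\varphi\zeta)+o(1))$ at $v_0$, and $\lambda L(\bar g+o(1))$ at every Newton point. Both vectors are positive, and so is $B$. Consequently,

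$$\bar s_k\ge(L+\|\bar w_k\|)\,e/C,\qquad\Delta s_k-B\Delta w_k=O(L). \tag{20}$$

Eliminating $\Delta w$ with (1) gives

$$\big(B^{-1}+\operatorname{diag}(\bar w/\bar s)\big)\Delta s=p/\bar s-\bar w+O(L).$$

As $p=O(\mu L)$, it follows that $\|\Delta s\|\le C(L+\|\bar w\|)$. Thus there is a constant $C_1\ge1$ such that

$$\|\beta\|_\infty\le C_1,\qquad-C_1\le\gamma_i\le C_1(1+\mu/\bar w_i). \tag{21}$$

Next we bound the average step length from below. The potential

$$\Psi=\textstyle\sum_i\ln\min(\bar w_i/\mu,1)$$

is nonpositive and is zero at $v_0$. By the definition of $\Omega_k$, one step reduces it by at most $6\ln(1/(1-\sigma))$.

Suppose that $\alpha_k<\alpha_*$, where $\alpha_*$ is a small constant. Lemma 3.1 and (21) imply that $\kappa_k=\gamma_i$ for some $i$ with $\bar w_i\le\mu/2$, and that $\alpha_k\gamma_i\ge\bar t/2$. Such a step increases $\Psi$ by at least

$$\ln(1+\bar t/2)+5\ln(1-C_1\alpha_*),$$

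which is a positive constant. Because $\Psi\le0$, at least a fixed fraction of the first $k$ steps have length at least $\alpha_*$. Therefore $\sum_{l<k}\alpha_l\ge k/C$.

By (1) and (21), one step replaces the product $\bar s_i\bar w_i$ by

$$\bar s_i\bar w_i(1+\alpha\beta_i)(1-\alpha-\alpha\beta_i)+\alpha p_i(1+\alpha\beta_i)\le(1-\tfrac34\alpha)\bar s_i\bar w_i+C\alpha p_i.$$

Together with (20), this yields $\|\bar w_k\|\le C(L\exp(-k/C)+\mu)$. The residual $H(x_k-x^*)-w_k$ is initially $O(L)$ and is multiplied by $1-\alpha_k$ at each step. This proves (19).

For Algorithm 2, the same argument applies up to and including the first O- or M-iterate. At such an iterate, the tests of Section 2 give $H(x-x^*)-w=O(1)$. At an O-iterate, the complementarity test and (20) give $w=O(1+\mu)$. At an M-iterate, the last two tests and $y=w$ give $\bar w-p/\bar s=O(1)$, so again $w=O(1+\mu)$. In both cases $\|x-x^*\|\le C(1+\mu)$. If neither occurs within $C(1+\ln L)$ iterations, then (19) gives the result. ∎

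**Corollary 5.1.** *Assume step halving and $\eta_A<3/4$.*

**(i)** *For the projected search, the order $D/p_{\min}$ in Theorem 3.1 cannot be improved, even for one fixed strictly convex quadratic program with six variables and six constraints.*

**(ii)** *For every fixed rational $\mu>0$ and all large $j$, there are such programs, with starting points and estimates, of total bit length $O(j)$, on which Algorithm 2 of [1] needs $\Omega(2^j)$ iterations to attain $\|x-x^*\|\le C$. With the truncated search it needs $O(j)$.*

*Proof.* For (i), take $\nu=\rho$. Up to an additive constant, $M$ is the sum of its first four terms and

$$\textstyle\sum_i\big(\phi_i(\bar s_i\bar w_i)+\phi_i(\mu\bar s_i)\big),\qquad\phi_i(t)=t-p_i\ln t.$$

The sum of the first four terms is at least $-\frac\rho2\|y^E\|^2$, and is $O(L^2)$ at $v_0$. Also, $\phi_i(t)-\min\phi_i\le t+p_i^2/t$, and at $v_0$ both arguments of $\phi_i$ lie between $p_i/C$ and $CL^2$. Hence $D=O(L^2)$, while $p_{\min}=\Theta(\mu L)$.

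By (15), each of the $\Omega(L/\mu)$ iterations in Theorem 5.1 has $\delta_k^2\ge L^2/C\ge p_{\min}$. Now set $L=1$ and let $\mu=2^{-j}\to0$.

For (ii), choose $W^1$ rational and set $L=2^j\mu$. The data in (QP) and (10) then have length $O(j)$, and Theorems 5.1 and 5.2 apply. ∎

## 6 Conclusions

With step halving and $\eta_A<3/4$, the convergence theory of [1] cannot be strengthened to a polynomial iteration bound valid for all admissible starting points. This is so even for strictly convex quadratic programs in six variables whose constraints are inactive at the solution. For monotone runs with fixed parameters, the ratio of the merit gap to the smallest barrier weight is the exact worst-case order of the count in Theorem 3.1. In the example, the delay disappears when the projection is removed.

These are worst-case results for the slack formulation analyzed in [1], and they do not conflict with the gains observed there. The example depends on the control parameters, and its starting point is specially chosen. Its constants are large and have not been evaluated. As Algorithm 2 permits, the initial estimates are not capped by the safeguards applied at M-iterations. No claim is made that the truncated search is polynomial in general. Backtracking factors other than $\frac12$ are not covered.
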